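\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\prox}{\operatorname{prox}}
\allowdisplaybreaks

\begin{document}

\title{Analysis of Accelerated Local Training\\ without Strong Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local training reduces communication in federated learning by letting clients take many gradient steps between rounds. The ProxSkip method showed that such steps give accelerated communication rates without momentum and without similarity of the data, provided the losses are strongly convex. We settle the general convex case. With a fixed step size and a fixed communication probability, ProxSkip needs $\Omega(1/\varepsilon)$ rounds. With a decaying probability it needs only $O(1/\sqrt{\varepsilon})$ rounds: after $R$ rounds it satisfies, in expectation, the classical bound for $R$ iterations of FISTA, with the same constant. For polynomially decaying probabilities we give the exact rates and a necessary and sufficient condition for convergence. Gradient errors do not accumulate, which yields the optimal number $\Theta(\varepsilon^{-1/(1+\nu)})$ of rounds for losses with $\nu$-H\"older gradients. A variant that contacts one of $n$ clients per round minimizes Lipschitz losses with $O(\sqrt n/\varepsilon)$ rounds and $O(1/\varepsilon^2)$ subgradients in total when $\varepsilon\lesssim n^{-1/2}$, matching both lower bounds at once.
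\end{abstract}

\section{Introduction}

Training data are often spread over many devices that compute cheaply but communicate slowly. Federated learning methods such as FedAvg~\cite{mcmahan} therefore let each device, called a client, take several gradient steps before a server averages the models. The goal is to solve
\begin{equation}\label{FL}
\min_{x\in\R^d}\ \frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where $f_i$ is the loss of client $i$. When the data are heterogeneous, local steps pull the clients apart, and control variates are used to correct this drift~\cite{scaffold}. Recent work quantifies the benefit of local steps when the Hessians of the clients are similar~\cite{patel,tovmasyan}. We make no similarity assumption.

Problem~\eqref{FL} is a special case of the composite problem
\begin{equation}\label{comp}
\min_x\ \{F(x):=f(x)+\psi(x)\},
\end{equation}
in which a gradient of $f$ is a local computation and a proximal step on $\psi$ is a communication round. ProxSkip~\cite{proxskip} takes gradient steps of size $\gamma$, shifted by a control variate $h$, and performs the proximal step only with probability $p$. Suppose that $f$ is $L$-smooth and $\mu$-strongly convex and that $\gamma\le1/L$. Let $\Psi_k$ be the value of $\|x-x^*\|^2+(\gamma/p)^2\|h-\nabla f(x^*)\|^2$ after $k$ steps. It was proved in~\cite{proxskip} that
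\begin{equation}\label{old}
\E\Psi_k\le(1-\min\{\gamma\mu,p^2\})^k\,\Psi_0 .
\end{equation}
With $\gamma=1/L$ and $p=\sqrt{\mu/L}$, this gives $O(\sqrt{L/\mu}\log(1/\varepsilon))$ rounds, which is optimal~\cite{arjevani}. The result has been extended to client sampling and compression~\cite{grudzien,tamuna}; see~\cite{malinovsky} for an overview.

The bound~\eqref{old} gives no convergence when $\mu=0$. The convex analyses that we know of~\cite{randprox,guo} keep $p$ fixed and give no better than $O(1/\varepsilon)$ rounds, the rate of gradient descent. The obstacle is visible in $\Psi_0$. A bound of the form $\Psi_0/(\gamma k)$ becomes, after $R=pk$ rounds,
\[
\frac1R\Big(\frac p\gamma\|x^0-x^*\|^2+\frac\gamma p\|h^0-\nabla f(x^*)\|^2\Big),
\]
and no choice of $\gamma/p$ makes both terms small. Whether ProxSkip can accelerate on general convex problems has therefore remained open.

There are other routes to few rounds. FISTA~\cite{beck} uses momentum and needs $O(1/\sqrt\varepsilon)$ rounds on smooth problems. Fast gradient methods accumulate gradient errors, however~\cite{devolder}, and need $O(\varepsilon^{-2/(1+3\nu)})$ rounds when the gradients are only $\nu$-H\"older continuous~\cite{nesterov}. One can also apply~\eqref{old} to a regularized objective. This requires the target accuracy and the distance to a solution, and costs a logarithmic factor unless an outer restart loop is added~\cite{allenzhu}. For Lipschitz losses, sliding and smoothing methods solve auxiliary proximal problems in an inner loop and need $O(1/\varepsilon)$ rounds~\cite{lan16,lanleezhou,scaman,thekumparampil}.

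We keep the updates of ProxSkip and let its parameters vary. Rounds are short at first, while the control variates are inaccurate, and grow longer as these improve. The right growth turns out to be familiar: the expected number of local steps in round $r$ should be the $r$-th term of Nesterov's momentum sequence. Our contributions are as follows.

\begin{itemize}
\item For arbitrary step sizes, we give a condition on the probabilities under which ProxSkip has exactly the classical error bound of proximal stochastic gradient descent. With a constant step size, $K$ expected gradient steps need at most $2\sqrt K$ proximal steps.
\item For smooth convex problems, we obtain the bound $2L\|x^0-x^*\|^2/(R+1)^2$ after $R$ rounds. We also prove that every fixed choice of $\gamma\le2/L$ and $p$ has worst-case error of order at least $1/R$.
\item For probabilities decaying as $r^{-\theta}$, we show that the method converges on all smooth convex problems if and only if $\theta\le1$. The worst-case error then has exact order $R^{-(1+\theta)}$.
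\item For $\nu$-H\"older gradients, we prove matching upper and lower bounds of order $R^{-(1+\nu)}$. For $0<\nu<1$, this is polynomially better than both the fast gradient rate and the Lipschitz rate quoted above.
\item With one client per round, we show that the optimal number of rounds at high accuracy is larger by a factor of order $\sqrt n$. For Lipschitz losses our method is simultaneously optimal in rounds and in the total number of subgradients.
\end{itemize}

\section{Methodology}

\subsection{Problem statement}

We study~\eqref{comp} on a finite-dimensional Euclidean space $\cH$. The function $f:\cH\to\R$ is convex, and $\psi$ is proper, closed and convex. We write $\prox_{\tau\psi}(x)$ for the minimizer of $\psi(y)+\|y-x\|^2/(2\tau)$. Whenever a minimizer $x^*$ of $F$ is used, we assume that it exists, put $F^*=F(x^*)$, and let $B>0$ satisfy $\|x^0-x^*\|\le B$.

To recover~\eqref{FL}, take $\cH=(\R^d)^n$ with the inner product $\frac1n\sum_i\ip{x_i}{y_i}$ and $f(x)=\frac1n\sum_if_i(x_i)$. Let $\psi$ be the indicator function of $\{x_1=\dots=x_n\}$. Then $\nabla f(x)=(\nabla f_i(x_i))_{i=1}^n$, and the proximal step averages the local models. We call this the \emph{federated problem}, start it from a common model $x^0$, and also write $F$ for the objective in~\eqref{FL}. The personalized model of~\cite{hanzely}, where $\psi$ penalizes the variance of the $x_i$, is covered as well.

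\subsection{Algorithm: ProxSkip with varying parameters}

Round $r$ has a step size $\gamma_r>0$ and a probability $p_r\in(0,1]$. Its length $N_r$ is geometric, with $\Pr(N_r=k)=p_r(1-p_r)^{k-1}$ for $k\ge1$, and is drawn independently of the past and of the gradient noise. Put
\begin{equation}\label{weights}
\tau_r=\frac{\gamma_r}{p_r},\qquad A_R=\sum_{r=1}^R\tau_r,\qquad \bar y^R=\frac1{A_R}\sum_{r=1}^R\tau_ry^r .
\end{equation}
Here $y^r$ is the model communicated in round $r$. The output $\bar y^R$ is never fed back into the iteration.

\begin{algorithm}[ht]
\caption{ProxSkip with varying parameters}\label{alg1}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} $y^0=x^0$, $h^0=0$
\FOR{$r=1,\dots,R$}
\STATE set $x=y^{r-1}$ and draw $N_r$
\STATE \textbf{local steps:} repeat $N_r$ times $x\leftarrow x-\gamma_r(g-h^{r-1})$, where $g$ is a fresh gradient estimate of $f$ at $x$
\STATE \textbf{communication:} $y^r=\prox_{\tau_r\psi}(x-\tau_rh^{r-1})$
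\STATE \textbf{control variate:} $h^r=h^{r-1}+(y^r-x)/\tau_r$
\ENDFOR
\end{algorithmic}
\end{algorithm}

With constant parameters, Algorithm~\ref{alg1} is the method of~\cite{proxskip} observed at its communication times. On the federated problem the control variates sum to zero, so $y^r$ is the average of the local models. We call a schedule \emph{admissible} if
\begin{equation}\label{adm}
p_1=1\qquad\text{and}\qquad(1-p_r)\tau_r^2\le\tau_{r-1}^2\quad\text{for }r\ge2 .
\end{equation}
For a constant step size, equality holds when $p_r=1/t_r$, where
\begin{equation}\label{nest}
t_1=1,\qquad t_r=\frac{1+\sqrt{1+4t_{r-1}^2}}2 .
\end{equation}
This is the sequence used in FISTA. It satisfies $t_r^2-t_r=t_{r-1}^2$, so the expected number of local steps is $\sum_{r\le R}t_r=t_R^2$. Also $(R+1)/2\le t_R\le R$. Growing proximal parameters also drive the accelerated primal-dual method of~\cite{chambolle}, which uses exact proximal steps on both functions.

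\subsection{Algorithm: one client per round}

For partial participation in~\eqref{FL} we use the same local steps with damped updates, in the spirit of randomized primal-dual methods~\cite{zhangxiao,grudzien}. Given $0<\tau_1\le\gamma$, define
\begin{equation}\label{sched2}
\gamma_r=\min\{\gamma,\tau_r\},\qquad p_r=\frac{\gamma_r}{\tau_r},\qquad\tau_{r+1}=\tau_r+\frac{\gamma_r}{8n}.
\end{equation}
The output is again given by~\eqref{weights}. Each round exchanges one vector in each direction, and the server only needs the mean of the control variates.

\begin{algorithm}[ht]
\caption{Local training with one client per round}\label{alg2}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} $q^0=x^0$, $h_1^0=\dots=h_n^0=0$
\FOR{$r=1,\dots,R$}
\STATE send $y^r=q^{r-1}-\frac{\tau_r}{4n}\sum_jh_j^{r-1}$ to a uniformly random client $i$
\STATE set $x=y^r$ and draw $N_r$
\STATE \textbf{local steps:} repeat $N_r$ times $x\leftarrow x-\gamma_r(g-h_i^{r-1})$, where $g$ is a fresh gradient estimate of $f_i$ at $x$
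\STATE \textbf{communication:} return $d^r=y^r-x$ and set $q^r=y^r-d^r/4$
\STATE \textbf{control variates:} $h_i^r=h_i^{r-1}+d^r/(4\tau_r)$, and $h_j^r=h_j^{r-1}$ for $j\ne i$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}

We first state a general bound, proved in Appendix~\ref{appA}. Its consequences and their converses for smooth losses are proved in Appendix~\ref{appB}. The results on H\"older gradients and partial participation are proved in Appendix~\ref{appC}.

\subsection{Convergence results in a general convex situation}

We use the inexact oracle of~\cite{devolder}, with added noise.

\begin{assumption}\label{ass1}
There are $L>0$, $\delta,\sigma\ge0$ and measurable maps $\tilde f,\tilde g$ such that
\begin{equation}\label{oracle}
0\le f(z)-\tilde f(w)-\ip{\tilde g(w)}{z-w}\le\frac L2\|z-w\|^2+\delta,\qquad\forall z,w .
\end{equation}
Conditionally on the past, the gradient estimate $g$ at $w$ satisfies $\E g=\tilde g(w)$ and $\E\|g-\tilde g(w)\|^2\le\sigma^2$.
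\end{assumption}

If every $f_i$ satisfies Assumption~\ref{ass1}, then so does $f$ in the federated problem, with the same constants.

\begin{theorem}\label{thm1}
Under Assumption~\ref{ass1}, let the schedule be admissible with $\gamma_r<1/L$ for all $r$. Then Algorithm~\ref{alg1} satisfies, for every $R\ge1$ and every $u$ with $\psi(u)<\infty$,
\begin{equation}\label{main}
\E F(\bar y^R)-F(u)\le\frac{\|x^0-u\|^2}{2A_R}+\delta+\frac{\sigma^2}{A_R}\sum_{r=1}^R\frac{\tau_r\gamma_r}{2(1-\gamma_rL)} .
\end{equation}
When $\sigma=0$, the last term is absent and $\gamma_r=1/L$ is allowed.
\end{theorem}

The expected sum of the step sizes in round $r$ is $\tau_r$, and the expected sum of their squares is $\tau_r\gamma_r$. Thus~\eqref{main} is the usual bound for a method that communicates after \emph{every} step. It contains no measure of heterogeneity.

\subsection{Convergence results in a smooth situation}

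\begin{assumption}\label{ass2}
The gradient of $f$ is $L$-Lipschitz and is computed exactly. In the federated problem, this holds for each $f_i$.
\end{assumption}

\begin{theorem}\label{thm2}
Under Assumption~\ref{ass2}, Algorithm~\ref{alg1} with $\gamma_r=1/L$ and $p_r=1/t_r$ satisfies
\[
\E F(\bar y^R)-F^*\le\frac{LB^2}{2t_R^2}\le\frac{2LB^2}{(R+1)^2},\qquad\forall R\ge1 .
\]
Moreover, for $0<\eta<1$, with probability at least $1-\eta$ we have $F(\bar y^R)-F^*\le2LB^2/(\eta(R+1)^2)$ simultaneously for all $R$.
\end{theorem}

The probabilities in Theorem~\ref{thm2} depend on no parameter of the problem. The next result shows that fixed parameters cannot achieve this rate, even when they are tuned to the horizon.

\begin{theorem}\label{thm3}
Let $L,B>0$, $R\ge1$, $0<\gamma\le2/L$ and $0<p\le1$. There is a federated problem with $n=2$ and $d=1$, satisfying Assumption~\ref{ass2}, $|x^0-x^*|=B$ and $f_1'(x^0)=f_2'(x^0)$, with the following property. If $\gamma_r\equiv\gamma$ and $p_r\equiv p$, then every random convex combination $y$ of $y^1,\dots,y^R$ has
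\[
\E F(y)-F^*\ge\frac{LB^2}{512R}.
\]
\end{theorem}

Since $f_1'(x^0)=f_2'(x^0)$, the same conclusion holds for the natural initialization $h_i^0=f_i'(x^0)-F'(x^0)$. The probability must not decay too quickly either.

\begin{theorem}\label{thm4}
Let $\gamma_r=1/L$ and $p_r=(2/(r+1))^\theta$ with $\theta\ge0$. Then $\E F(\bar y^R)\to F^*$ on all problems satisfying Assumption~\ref{ass2} if and only if $\theta\le1$. In that case the worst-case expected error lies between
\[
\frac{LB^2}{16K_R}\quad\text{and}\quad\frac{LB^2}{2K_R},\qquad\text{where }K_R=\sum_{r=1}^R\frac1{p_r}=\Theta(R^{1+\theta}).
\]
\end{theorem}

\subsection{Convergence results in a H\"older situation}

\begin{assumption}\label{ass3}
For some $\nu\in[0,1]$ and $H>0$, any subgradients $g,g'$ of any $f_i$ at $x,x'$ satisfy $\|g-g'\|\le H\|x-x'\|^\nu$, with $0^0=1$. Each gradient estimate is unbiased for a subgradient and has variance at most $\sigma^2$.
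\end{assumption}

A $G$-Lipschitz loss satisfies this assumption with $\nu=0$ and $H=2G$.

\begin{theorem}\label{thm5}
Under Assumption~\ref{ass3}, fix $R$ and put $\rho=B/t_R$. Algorithm~\ref{alg1} with $p_r=1/t_r$ and $\gamma_r\equiv\rho/(H\rho^\nu+\sigma)$ satisfies
\[
\E F(\bar y^R)-F^*\le H\Big(\frac{2B}{R+1}\Big)^{1+\nu}+\frac{2\sigma B}{R+1}.
\]
\end{theorem}

For $\sigma=0$ and $\varepsilon\le HB^{1+\nu}$, accuracy $\varepsilon$ therefore takes $O(Q)$ rounds, where
\begin{equation}\label{Q}
Q=\big(HB^{1+\nu}/\varepsilon\big)^{1/(1+\nu)} .
\end{equation}
A method that evaluates the gradient at one common point per round needs $\Omega(Q^{2(1+\nu)/(1+3\nu)})$ rounds in high dimension, by the classical oracle lower bound~\cite{nemyud,nesterov}. For every $\nu<1$, plain local steps are thus polynomially better than all such methods, whatever the heterogeneity.

\subsection{Convergence results with partial participation}

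Choose $v_i^*\in\partial f_i(x^*)$ with $\sum_iv_i^*=0$, and let $\zeta>0$ satisfy $\frac1n\sum_i\|v_i^*\|^2\le\zeta^2$.

\begin{theorem}\label{thm6}
Let each $f_i$ satisfy Assumption~\ref{ass1}, and let $\gamma\le1/(10L)$. For $R\ge4n$, Algorithm~\ref{alg2} satisfies
\begin{equation}\label{main2}
\E F(\bar y^R)-F^*\le\frac{4B^2+8n\tau_1^2\zeta^2}{A_R}+5\delta+2\gamma\sigma^2 .
\end{equation}
Under Assumption~\ref{ass3} with $\sigma=0$, the parameters given in the proof achieve expected error $\varepsilon$ with
\[
R=O\Big(\sqrt n\,Q+n\log\Big(2+\frac{\sqrt n\,\zeta B}{\varepsilon Q^2}\Big)\Big)
\]
rounds and an expected total of $O(R+Q^2)$ gradient evaluations over all clients. In particular, for $G$-Lipschitz losses and $\varepsilon\le GB/\sqrt n$, it uses $O(\sqrt n\,GB/\varepsilon)$ rounds and $O(G^2B^2/\varepsilon^2)$ subgradients.
\end{theorem}

The last count is optimal even for identical clients~\cite{nemyud}. Woodworth and Srebro~\cite{woodworth} obtain the rate $\sqrt n\,GB/\varepsilon$, and a matching lower bound, for the number of \emph{exact proximal} evaluations of the $f_i$. Sliding with randomly activated clients is studied in~\cite{lanzhou}. We do not know of an earlier method that attains both counts of Theorem~\ref{thm6} with the optimal dependence on $n$.

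We finish with lower bounds on the number of rounds. In a round, the server sends vectors to the participating clients, who evaluate any number of local gradients and reply. An algorithm started at $0$ is \emph{zero-respecting} if a participant makes a coordinate nonzero only after seeing it nonzero in a message or in one of its own gradients. Both algorithms above have this property.

\begin{theorem}\label{thm7}
Let $n$ be even, $\nu\in[0,1]$ and $H,B>0$. In each case below there is a federated problem satisfying Assumption~\ref{ass3}, with $\sigma=0$ and $\|x^*\|=B$, on which the output $y$ of the server after $R$ rounds of any zero-respecting algorithm satisfies
\[
F(y)-F^*\ge
\begin{cases}
\dfrac H{12}\Big(\dfrac B{R+1}\Big)^{1+\nu}&\text{with all clients in each round},\\[3mm]
\dfrac H{24}\Big(\dfrac{\sqrt n\,B}{4R}\Big)^{1+\nu}&\text{with one client per round and }R\ge n .
\end{cases}
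\]
\end{theorem}

For full participation, the cases $\nu=0$ and $\nu=1$ are due to Arjevani and Shamir~\cite{arjevani}. Our proof adapts their split chain, and the pairing of clients from~\cite{woodworth}.

\section{Conclusion}

ProxSkip accelerates communication on general convex problems once its communication probability decays, and it cannot do so with fixed parameters. Under the schedule~\eqref{nest} it keeps the error bound of proximal gradient descent while taking only about twice the square root of the number of proximal steps. This gives the optimal order of rounds, among zero-respecting algorithms, on every H\"older class.

The guarantees concern a weighted average of the communicated models. The number of local gradients is that of an unaccelerated method, so on smooth problems FISTA uses fewer gradients for the same number of rounds. The step size in the H\"older case depends on $H$, $\nu$, $B$, $\sigma$ and the horizon, and we leave adaptive choices open.

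\appendix
\section{Proof of Results in the General Convex Situation}\label{appA}

We first look at the local steps of a single round and drop the index $r$. They start from a point $y$ with a fixed shift $h$ and produce
\[
x_{(0)}=y,\qquad x_{(k)}=x_{(k-1)}-\gamma(g_{(k)}-h).
\]
We regard this sequence as infinite and independent of the geometric variable $N$. Write
\[
w=x_{(N-1)},\qquad g=g_{(N)},\qquad e=g-\tilde g(w),\qquad\hat x=x_{(N)}=w-\gamma(g-h).
\]
Let $\E_r$ denote expectation conditional on the history before round $r$.

The round will be described entirely by its last step, using the geometrization identity of~\cite{leijordan}. Let $(X_k)$ be independent of $N$, with $\E|X_k|$ growing at most polynomially. Since $\Pr(N\ge k)=\Pr(N=k)/p$,
\begin{equation}\label{geom}
\E[X_N-X_0]=\sum_{k\ge1}\Pr(N\ge k)\,\E[X_k-X_{k-1}]=\frac1p\,\E[X_N-X_{N-1}] .
\end{equation}

\subsection{General analysis of the local steps}

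\begin{lemma}\label{lem1}
Under Assumption~\ref{ass1} and $\gamma\le1/L$, there is a constant $C$, independent of $k,y,h$, such that $\E_r\|x_{(k)}\|^2+\E_r\|g_{(k)}\|^2\le Ck^2(1+\|y\|^2+\|h\|^2)$ for $k\ge1$.
\end{lemma}
\begin{proof}
Fix points $a,b$ and put $\Delta=\tilde g(a)-\tilde g(b)$. Compare the lower model at $b$ with the upper model at $a$ in~\eqref{oracle}, at $z=a-\Delta/L$. This gives
\[
\tilde f(b)+\ip{\tilde g(b)}{a-b}\le\tilde f(a)-\frac{\|\Delta\|^2}{2L}+\delta .
\]
Adding the same inequality with $a$ and $b$ exchanged yields $\ip\Delta{a-b}\ge\|\Delta\|^2/L-2\delta$. Hence $T(a)=a-\gamma\tilde g(a)$ satisfies $\|T(a)-T(b)\|^2\le\|a-b\|^2+4\gamma\delta$. Taking $b=0$, we get $\|T(a)\|\le\|a\|+c$ and $\gamma\|\tilde g(a)\|\le2\|a\|+c$ for a constant $c$. The root mean square of $\|x_{(k)}\|$ therefore grows by at most $c+\gamma\|h\|+\gamma\sigma$ per step, and both bounds follow.
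\end{proof}

By induction on the rounds, all iterates of both algorithms are square integrable. This justifies the expectations below.

\begin{lemma}\label{lem2}
Under the conditions of Lemma~\ref{lem1}, for every fixed $u$ and $\tau=\gamma/p$,
\begin{multline}\label{energy}
\tau\,\E_r\Big[\ip g{w-u}-\frac\gamma2\|g\|^2\Big]\\
=\E_r\Big[\frac12\|y-u\|^2-\frac12\|\hat x-u\|^2+\tau\ip h{\hat x-u}\Big]-\frac{\tau\gamma}2\|h\|^2 .
\end{multline}
\end{lemma}
\begin{proof}
Applying~\eqref{geom} to $X_k=\frac12\|x_{(k)}-u\|^2$ gives
\[
\E_r\Big[\frac12\|y-u\|^2-\frac12\|\hat x-u\|^2\Big]=\tau\,\E_r\Big[\ip{g-h}{w-u}-\frac\gamma2\|g-h\|^2\Big].
\]
Add the expectation of $\tau\ip h{\hat x-u}=\tau\ip h{w-u}-\tau\gamma\ip h{g-h}$, and use $\|g-h\|^2+2\ip h{g-h}=\|g\|^2-\|h\|^2$.
\end{proof}

The next inequality holds pathwise for all $v$, so $v$ may later be chosen using the whole run. The noise is absorbed as in~\cite{lan12}.

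\begin{lemma}\label{lem3}
Under Assumption~\ref{ass1} and $\gamma<1/L$, for every fixed $u$ and all $v$,
\begin{equation}\label{model}
f\big(w+\gamma(v-g)\big)-f(u)\le\ip g{w-u}+\frac\gamma2\big(\|v\|^2-\|g\|^2\big)+\omega .
\end{equation}
Here $\omega$ does not depend on $v$, and $\E_r\omega\le\delta+\frac{\gamma\sigma^2}{2(1-\gamma L)}$. If $\sigma=0$, then~\eqref{model} holds for $\gamma\le1/L$ with $\omega=\delta$.
\end{lemma}
\begin{proof}
The upper model in~\eqref{oracle} gives
\[
f\big(w+\gamma(v-g)\big)\le\tilde f(w)+\gamma\ip{g-e}{v-g}+\frac{L\gamma^2}2\|v-g\|^2+\delta ,
\]
and the lower model gives $\tilde f(w)\le f(u)+\ip{g-e}{w-u}$. We use
\[
-\ip e{v-g}\le\frac{1-\gamma L}2\|v-g\|^2+\frac{\|e\|^2}{2(1-\gamma L)}
\]
and $\ip g{v-g}+\frac12\|v-g\|^2=\frac12(\|v\|^2-\|g\|^2)$. This proves~\eqref{model} with
\[
\omega=\delta+\frac{\gamma\|e\|^2}{2(1-\gamma L)}-\ip e{w-u}.
\]
Conditionally on $N$ and $w$, the error $e$ has mean zero and second moment at most $\sigma^2$, which gives the bound on $\E_r\omega$. If $\sigma=0$, then $e=0$ and only $L\gamma^2\le\gamma$ is needed.
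\end{proof}

\subsection{Deriving the error bound}

The proof uses the energy of~\cite{proxskip}. The additional observation is that the control variates enter the energy and the displacement of a round with the same coefficients.

\begin{proof}[Proof of Theorem~\ref{thm1}]
Let $w^r,g^r,\hat x^r,\omega_r$ be the quantities above for round $r$, where $y=y^{r-1}$ and $h=h^{r-1}$. The last two updates of Algorithm~\ref{alg1} say that
\begin{equation}\label{proxrel}
y^r-\tau_rh^r=\hat x^r-\tau_rh^{r-1},\qquad-h^r\in\partial\psi(y^r).
\end{equation}
Subtract $u$ from both sides of the equality, take squared norms, and substitute the result into~\eqref{energy}. Since $\tau_r^2-\tau_r\gamma_r=(1-p_r)\tau_r^2$, we obtain $\E_rM_r=0$, where
\begin{align}
M_r={}&\frac12\|y^r-u\|^2-\frac12\|y^{r-1}-u\|^2+\frac{\tau_r^2}2\Big(\|h^r\|^2-(1-p_r)\|h^{r-1}\|^2\Big)\nonumber\\
&+\tau_r\Big(\ip{g^r}{w^r-u}-\ip{h^r}{y^r-u}-\frac{\gamma_r}2\|g^r\|^2\Big).\label{mart}
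\end{align}
The same equality and $\hat x^r=w^r-\gamma_r(g^r-h^{r-1})$ give the pathwise identity
\begin{equation}\label{linear}
\tau_r(y^r-w^r)=\tau_r^2\big(h^r-(1-p_r)h^{r-1}\big)-\tau_r\gamma_rg^r .
\end{equation}

Put $s_r=\tau_r^2-(1-p_{r+1})\tau_{r+1}^2$ for $r<R$ and $s_R=\tau_R^2$. These numbers are nonnegative by~\eqref{adm}. Since $p_1=1$, every sequence $(X_r)$ of numbers or vectors satisfies
\begin{equation}\label{abel}
\sum_{r=1}^R\tau_r^2\big(X_r-(1-p_r)X_{r-1}\big)=\sum_{r=1}^Rs_rX_r .
\end{equation}
Taking $X_r=1$ shows that $S:=\sum_rs_r=\sum_r\tau_r\gamma_r$. Define
\[
v=\frac1S\sum_{r=1}^Rs_rh^r,\qquad z^r=w^r+\gamma_r(v-g^r).
\]
Summing~\eqref{linear} and using~\eqref{abel} with $X_r=h^r$, we find $\sum_r\tau_ry^r=\sum_r\tau_rz^r$. Thus $\bar y^R$ is the weighted mean of the $y^r$ and also of the $z^r$. Convexity gives
\[
A_RF(\bar y^R)\le\sum_{r=1}^R\tau_r\big(f(z^r)+\psi(y^r)\big).
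\]

We bound $f(z^r)$ by Lemma~\ref{lem3} and use $\psi(y^r)-\psi(u)\le-\ip{h^r}{y^r-u}$, which follows from~\eqref{proxrel}. The terms containing $v$ add up to $\frac S2\|v\|^2$, which is at most $\frac12\sum_rs_r\|h^r\|^2$ by Jensen's inequality. Using~\eqref{abel} with $X_r=\|h^r\|^2$ and comparing with~\eqref{mart}, we arrive at
\begin{equation}\label{pathwise}
A_R\big(F(\bar y^R)-F(u)\big)+\frac12\|y^R-u\|^2\le\frac12\|x^0-u\|^2+\sum_{r=1}^RM_r+\sum_{r=1}^R\tau_r\omega_r .
\end{equation}
Taking expectations proves~\eqref{main}.
\end{proof}

\section{Proof of Results in the Smooth Situation}\label{appB}

Assumption~\ref{ass2} implies Assumption~\ref{ass1} with $\delta=\sigma=0$. In the lower bounds we take $L=B=1$. The general case follows by replacing $f_i(x)$ with $LB^2f_i(x/B)$.

We will use the following example twice. Let all clients have $f_i(x)=\lambda x^2/2$, with $\lambda\le1$, $\gamma\lambda\le1$ and $x^0=1$, and let the step size be a constant $\gamma$. The control variates stay at zero, so $y^r=(1-\gamma\lambda)^{N_1+\dots+N_r}$ is nonincreasing. Bernoulli's inequality gives $\E y^R\ge1-\lambda A_R$. By Jensen's inequality, every convex combination $y$ of $y^1,\dots,y^R$ satisfies
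\begin{equation}\label{slow}
\E F(y)-F^*\ge\lambda/8\qquad\text{whenever }\lambda A_R\le1/2 .
\end{equation}

\subsection{Deriving the accelerated rate}

\begin{proof}[Proof of Theorem~\ref{thm2}]
The schedule is admissible and $A_R=t_R^2/L$, so the first claim follows from Theorem~\ref{thm1}. For the second, take $u=x^*$ in~\eqref{pathwise}. The martingale $Z_R=B^2/2+\sum_{r\le R}M_r$ satisfies $Z_R\ge A_R(F(\bar y^R)-F^*)\ge0$. The maximal inequality for nonnegative martingales gives $\Pr(\sup_RZ_R>B^2/(2\eta))\le\eta$.
\end{proof}

\subsection{Necessity of varying the parameters}

\begin{proof}[Proof of Theorem~\ref{thm3}]
Let $\tau=\gamma/p$. If $\tau\le32$, apply~\eqref{slow} with $\lambda=1/(64R)$.

Suppose that $\tau>32$. We make the first round overshoot into a region with a small slope. Put $a=1/(32R)$ and $x^0=-1$, and define the losses by
\[
f_1'(x)=\min\{x,a\}+\frac12,\qquad f_2'(x)=-\frac12 .
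\]
Both are convex and $1$-smooth, and their derivatives agree at $x^0$. Since $F'(x)=\frac12\min\{x,a\}$, the minimizer is $x^*=0$.

In the first round, a step of client 1 from $x\in[-1,0]$ multiplies $x+\frac12$ by $1-\gamma\in[-1,1]$. Hence client 1 stays in $[-1,0]$. Client 2 reaches $-1+\gamma N_1/2$, so $y^1\ge-1+\gamma N_1/4$. The control variates always sum to zero and $f_1'(x_1)+f_2'(x_2)\le a$. Each later local step therefore lowers the mean of the two models by at most $\gamma a/2$.

We have $\Pr(N_1\ge\frac1{2p})=(1-p)^{\lceil1/(2p)\rceil-1}\ge\frac12$. Markov's inequality gives $\Pr(N_2+\dots+N_R\le2R/p)\ge\frac12$. The two events are independent, and on their intersection
\[
y^r\ge-1+\frac\tau8-a\tau R=-1+\frac{3\tau}{32}\ge2,\qquad1\le r\le R .
\]
Then $y\ge2$ and $F(y)-F^*\ge a/2$. Consequently $\E F(y)-F^*\ge a/8=1/(256R)$.
\end{proof}

\subsection{Necessary and sufficient condition for polynomial schedules}

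\begin{proof}[Proof of Theorem~\ref{thm4}]
\emph{Sufficiency.} Let $\theta\le1$ and $b_r=1/p_r$. Then $b_1=1$ and $b_r-b_{r-1}\le\frac12$, so $b_r^2-b_r\le(b_r-\frac12)^2\le b_{r-1}^2$. The schedule is admissible, and Theorem~\ref{thm1} gives the upper bound. The lower bound is~\eqref{slow} with $\lambda=1/(2K_R)$.

\emph{Necessity.} Let $\theta>1$, so that $\sum_rp_r<\infty$. Take $f_1(x)=x^2/2$, $f_2(x)=x^2/4$ and $x^0=1$. If a round starts from $y$ with control variates $(c,-c)$, the clients end at $c$ and $2^{-N}y-2(1-2^{-N})c$. Since $\E2^{-N}=p/(1+p)$, the means $m_r=\E y^r$ and $c_r=\E h_1^r$ satisfy, with $p=p_r$,
\[
m_r=\frac{p\,m_{r-1}-(1-p)c_{r-1}}{2(1+p)},\qquad
c_r=\frac{p^2m_{r-1}+(2-p-p^2)c_{r-1}}{2(1+p)} .
\]
Thus $m_1=c_1=\frac14$, and $(m_2,c_2)$ is a positive multiple of $(2p_2-1,\,2-p_2)$. In particular $c_2>0$ and $|m_2|\le c_2$.

For $r\ge3$ we have $p\le\frac12$. If $|m_{r-1}|\le c_{r-1}$, the numerator of $m_r$ has absolute value at most $c_{r-1}$. The numerator of $c_r$ is at least $(2-p-2p^2)c_{r-1}\ge2(1-p)c_{r-1}\ge c_{r-1}$. By induction,
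\[
|m_r|\le c_r,\qquad c_r\ge\frac{1-p_r}{1+p_r}\,c_{r-1},\qquad m_r\le-\frac{1-2p_r}{2(1+p_r)}\,c_{r-1}.
\]
Summability of $(p_r)$ gives $\inf_{r\ge1}c_r>0$, and hence $\limsup_rm_r<0$. Since $A_R\to\infty$, also $\limsup_R\E\bar y^R<0$. Finally, $\E F(\bar y^R)-F^*\ge\frac38(\E\bar y^R)^2$ does not tend to zero.
\end{proof}

\section{Proof of Results for H\"older Gradients and Partial Participation}\label{appC}

As in~\cite{devolder,nesterov}, H\"older gradients give an inexact oracle. Integrating along a segment bounds the linearization error at distance $s$ by $Hs^{1+\nu}/(1+\nu)$. For every $\rho>0$, the weighted arithmetic-geometric mean inequality gives
\[
s^{1+\nu}\le\frac{1+\nu}2\rho^{\nu-1}s^2+\frac{1-\nu}2\rho^{1+\nu}.
\]
Thus Assumption~\ref{ass3} implies Assumption~\ref{ass1} with
\begin{equation}\label{holder}
L=H\rho^{\nu-1},\qquad\delta=H\rho^{1+\nu}/2 .
\end{equation}

\subsection{Deriving rates of convergence}

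\begin{proof}[Proof of Theorem~\ref{thm5}]
With $L$ from~\eqref{holder}, the step size satisfies $1/\gamma=L+\sigma/\rho$. Also $A_R=\gamma B^2/\rho^2$. The three terms in~\eqref{main} are therefore $(L\rho^2+\sigma\rho)/2$, $\delta$ and $\sigma\rho/2$. Their sum is $H\rho^{1+\nu}+\sigma\rho$, and $\rho\le2B/(R+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm6}]
Put $\bar\omega=\delta+\gamma\sigma^2$. Since $\gamma_r\le\gamma\le1/(10L)$, this bounds $\E_r\omega$ in Lemma~\ref{lem3}.

\emph{One round.} Fix a round and a client $j$, whether or not it is sampled. Let $d_j=y^r-\hat x$ be the vector that this client would return, and write $h_j=h_j^{r-1}$. Let $\ell_j\le f_j$ be any affine function, with slope $v_j$. The point $z=w+\gamma_r(v_j-g)$ satisfies $y^r-z=d_j-\gamma_r(v_j-h_j)$, so
\[
\ell_j(y^r)\le f_j(z)+\ip{v_j}{d_j-\gamma_r(v_j-h_j)} .
\]
Apply Lemmas~\ref{lem3} and~\ref{lem2} with $u=x^*$ and $\hat x=y^r-d_j$. The terms with the factor $\tau_r\gamma_r$ form a square, and we obtain
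\begin{align}
\tau_r\big(\ell_j(y^r)-f_j(x^*)\big)\le{}&\ip{\tau_rh_j+\E_rd_j}{y^r-x^*}-\frac12\E_r\|d_j\|^2\nonumber\\
&+\tau_r\ip{v_j-h_j}{\E_rd_j}-\frac{\tau_r\gamma_r}2\|v_j-h_j\|^2+\tau_r\bar\omega .\label{client}
\end{align}
Given the history before round $r$, this is a deterministic inequality valid for all $\ell_j$. We may therefore choose
\[
v_j=\tilde g_j(\bar y^R),\qquad\ell_j(x)=\tilde f_j(\bar y^R)+\ip{v_j}{x-\bar y^R}.
\]
By~\eqref{oracle}, $\sum_r\tau_r\ell_j(y^r)=A_R\tilde f_j(\bar y^R)\ge A_R(f_j(\bar y^R)-\delta)$.

\emph{Summation.} In this proof, $n$-tuples such as $v=(v_j)$ and $h^r=(h_j^r)$ carry the norm $\|v\|^2=\sum_j\|v_j\|^2$. Let $D^r$ be the tuple with $d^r$ in the sampled position and zeros elsewhere, so that $\E_rD^r=(\E_rd_j/n)_j$. Put
\[
\xi^r=\E_rD^r-D^r,\qquad V=\sum_{r=1}^R\E\|d^r\|^2,\qquad\mathcal E=\E F(\bar y^R)-F^* .
\]
Averaging~\eqref{client} over $j$, summing over $r$ and taking expectations gives
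\begin{equation}\label{three}
A_R(\mathcal E-\delta)\le I_1+I_2+I_3-V/2+A_R\bar\omega ,
\end{equation}
where
\begin{align*}
I_1&=\E\sum_r\Big\langle\frac{\tau_r}n\sum_jh_j^{r-1}+d^r,\ y^r-x^*\Big\rangle,\\
I_2&=\E\sum_r\Big(\tau_r\ip{v-h^{r-1}}{D^r}-\frac{\tau_r\gamma_r}{2n}\|v-h^{r-1}\|^2\Big),\\
I_3&=\E\sum_r\tau_r\ip{v-h^{r-1}}{\xi^r}.
\end{align*}

For $I_1$, the updates of the server give $\frac{\tau_r}n\sum_jh_j^{r-1}=4(q^{r-1}-y^r)$ and
\begin{align*}
4\ip{q^{r-1}-y^r}{y^r-x^*}&\le2\|q^{r-1}-x^*\|^2-2\|y^r-x^*\|^2,\\
\ip{d^r}{y^r-x^*}&=2\|y^r-x^*\|^2-2\|q^r-x^*\|^2+\|d^r\|^2/8 .
\end{align*}
Hence $I_1\le2B^2+V/8$.

For $I_2$, the update $h^r=h^{r-1}+D^r/(4\tau_r)$ gives
\[
\tau_r\ip{v-h^{r-1}}{D^r}=2\tau_r^2\big(\|v-h^{r-1}\|^2-\|v-h^r\|^2\big)+\|d^r\|^2/8 .
\]
The sequences $\tau_r$ and $\gamma_r$ are nondecreasing, so~\eqref{sched2} implies
\begin{equation}\label{growth}
\tau_r^2-\tau_{r-1}^2\le\frac{\tau_r\gamma_r}{4n},\qquad r\ge2 .
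\end{equation}
The sum thus telescopes, and with $v^*=(v_j^*)$ we get
\[
I_2\le2\tau_1^2\,\E\|v\|^2+V/8\le4n\tau_1^2\zeta^2+4\tau_R^2\,\E\|v-v^*\|^2+V/8 .
\]

The term $I_3$ arises because $v$ depends on the whole run; such terms are treated in~\cite{njls}. The $\xi^r$ are martingale differences with $\E\|\xi^r\|^2\le\E\|d^r\|^2$. We can therefore replace $h^{r-1}$ by $v^*$ and use $\E\|\sum_r\tau_r\xi^r\|^2\le\tau_R^2V$ to get
\[
I_3=\E\Big\langle v-v^*,\sum_r\tau_r\xi^r\Big\rangle\le\tau_R^2\,\E\|v-v^*\|^2+V/4 .
\]
The multiples of $V$ cancel in~\eqref{three}, leaving
\begin{equation}\label{almost}
A_R(\mathcal E-\delta)\le2B^2+4n\tau_1^2\zeta^2+5\tau_R^2\,\E\|v-v^*\|^2+A_R\bar\omega .
\end{equation}

\emph{Absorbing the remaining term.} Compare the supporting plane of $f_j$ at $x^*$ with the upper model at $\bar y^R$, at the point $\bar y^R-(v_j-v_j^*)/L$. Since $\tilde f_j\le f_j$, this gives
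\[
\frac{\|v_j-v_j^*\|^2}{2L}\le f_j(\bar y^R)-f_j(x^*)-\ip{v_j^*}{\bar y^R-x^*}+\delta .
\]
Summing over $j$ yields $\E\|v-v^*\|^2\le2nL(\mathcal E+\delta)$. Moreover $\tau_1^2\le\gamma A_R/R\le\gamma A_R/(4n)$, so~\eqref{growth} gives $\tau_R^2\le\gamma A_R/(2n)$. The third term on the right of~\eqref{almost} is thus at most $5\gamma LA_R(\mathcal E+\delta)\le A_R(\mathcal E+\delta)/2$. Rearranging proves~\eqref{main2}.

\emph{Complexity.} Use~\eqref{holder} with $\rho=(\varepsilon/(5H))^{1/(1+\nu)}$, so that $5\delta=\varepsilon/2$ and $Q\le B/\rho\le5Q$. Take
\[
\gamma=\frac1{10L}=\frac{\rho^2}{2\varepsilon},\qquad\tau_1=\min\Big\{\gamma,\frac B{\zeta\sqrt n}\Big\},
\]
and stop at the first $R\ge4n$ with $A_R\ge24B^2/\varepsilon$. Then~\eqref{main2} is at most $\varepsilon$.

Until it reaches $\gamma$, the sequence $\tau_r$ grows by the factor $1+1/(8n)$. This takes $O(1+n\log(\gamma/\tau_1))$ rounds, and $\gamma/\tau_1\le\max\{1,\sqrt n\,\zeta B/(\varepsilon Q^2)\}$. A further $R'$ rounds add at least $\gamma R'^2/(16n)$ to $A_R$. Since $B^2/(\gamma\varepsilon)\le50Q^2$, some $R'=O(1+\sqrt n\,Q)$ suffices.

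The expected number of gradient evaluations is $\sum_r1/p_r\le R+A_R/\gamma$. If $R=4n$, then $A_R\le6n\gamma$. Otherwise $A_R\le3A_{R-1}\le72B^2/\varepsilon$. In both cases the count is $O(R+Q^2)$.

For $G$-Lipschitz losses, take $H=2G$ and $\zeta=G$, so $Q=2GB/\varepsilon$. When $\varepsilon\le GB/\sqrt n$, the logarithm is bounded and $n\le\sqrt n\,Q\le Q^2$.
\end{proof}

\subsection{Deriving the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm7}]
Let $\varphi(z)=\|z\|^{1+\nu}/(1+\nu)$. Its gradient $\|z\|^{\nu-1}z$ is $\nu$-H\"older with constant $2^{1-\nu}$. To see this, fix the norms $s,t$ of the two points and square the claimed inequality. The left side is affine in the cosine of their angle and the right side is concave, so it suffices to check the two collinear cases. These read $|s^\nu-t^\nu|\le|s-t|^\nu$ and $s^\nu+t^\nu\le2^{1-\nu}(s+t)^\nu$. For $\nu=0$ all subgradients have norm at most one, and the oracle uses the subgradient $0$ at $z=0$.

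For $x\in\R^d$ and $b>0$, define the residuals
\[
a_1=x_1-b/\sqrt d,\qquad a_k=x_k-x_{k-1}\quad(2\le k\le d).
\]
Let $\phi_1(x)=\frac H3\varphi((a_k)_{k\text{ odd}})$ and $\phi_2(x)=\frac H3\varphi((a_k)_{k\text{ even}})$. The residuals in each group involve disjoint coordinates, so each linear part has norm at most $\sqrt2$. The H\"older constant of the gradients is therefore at most $\frac H3\,2^{1-\nu}2^{(1+\nu)/2}\le H$. Both functions vanish at the constant vector $(b/\sqrt d,\dots,b/\sqrt d)$, which has norm $b$.

If $x_d=0$, the residuals sum to $-b/\sqrt d$, so $\|a\|\ge b/d$. Since $1+\nu\le2$,
\begin{equation}\label{chain}
x_d=0\quad\Longrightarrow\quad\frac{\phi_1(x)+\phi_2(x)}2\ge\frac H{12}\|a\|^{1+\nu}\ge\frac H{12}\Big(\frac bd\Big)^{1+\nu}.
\end{equation}
Suppose that all vectors known before a round are supported on the first $k$ coordinates. Only a client whose loss contains $a_{k+1}$ can reveal coordinate $k+1$. Its loss does not contain $a_{k+2}$, so it can go no further in that round. Each round thus reveals at most one coordinate.

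For full participation, give $\phi_1$ to half of the clients and $\phi_2$ to the others. Taking $b=B$ and $d=R+1$ in~\eqref{chain} proves the first bound.

For one client per round, form $m=n/2$ pairs. Each pair holds $\phi_1$ and $\phi_2$ on its own block of coordinates, with $b=B/\sqrt m$ and $d=\lceil2R/m\rceil\le5R/(2m)$. At most $R/d\le m/2$ pairs are contacted $d$ or more times, so~\eqref{chain} applies to at least half of the blocks. The losses on the other blocks are nonnegative, and $b/d\ge\sqrt n\,B/(4R)$. This proves the second bound.
\end{proof}

\begin{thebibliography}{99}
\bibitem{allenzhu} Z. Allen-Zhu and E. Hazan. Optimal black-box reductions between optimization objectives. \emph{NeurIPS}, 2016.
\bibitem{arjevani} Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. \emph{NeurIPS}, 2015.
\bibitem{beck} A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J. Imaging Sci.}, 2009.
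\bibitem{chambolle} A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. \emph{J. Math. Imaging Vision}, 2011.
\bibitem{tamuna} L. Condat, I. Agarsk\'y, G. Malinovsky and P. Richt\'arik. TAMUNA: Doubly accelerated distributed optimization with local training, compression, and partial participation. arXiv:2302.09832, 2023.
\bibitem{randprox} L. Condat and P. Richt\'arik. RandProx: Primal-dual optimization algorithms with randomized proximal updates. \emph{ICLR}, 2023.
\bibitem{devolder} O. Devolder, F. Glineur and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. \emph{Math. Program.}, 2014.
\bibitem{grudzien} M. Grudzie\'n, G. Malinovsky and P. Richt\'arik. Can 5th generation local training methods support client sampling? Yes! \emph{AISTATS}, 2023.
\bibitem{guo} L. Guo, S. A. Alghunaim, K. Yuan, L. Condat and J. Cao. Revisiting decentralized ProxSkip: Achieving linear speedup. arXiv:2310.07983, 2023.
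\bibitem{hanzely} F. Hanzely and P. Richt\'arik. Federated learning of a mixture of global and local models. arXiv:2002.05516, 2020.
\bibitem{scaffold} S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. \emph{ICML}, 2020.
\bibitem{lan12} G. Lan. An optimal method for stochastic composite optimization. \emph{Math. Program.}, 2012.
\bibitem{lan16} G. Lan. Gradient sliding for composite optimization. \emph{Math. Program.}, 2016.
\bibitem{lanleezhou} G. Lan, S. Lee and Y. Zhou. Communication-efficient algorithms for decentralized and stochastic optimization. \emph{Math. Program.}, 2020.
\bibitem{lanzhou} G. Lan and Y. Zhou. Asynchronous decentralized accelerated stochastic gradient descent. \emph{IEEE J. Sel. Areas Inf. Theory}, 2021.
\bibitem{leijordan} L. Lei and M. I. Jordan. Less than a single pass: Stochastically controlled stochastic gradient. \emph{AISTATS}, 2017.
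\bibitem{malinovsky} G. Malinovsky. Theoretical foundations of communication-efficient, robust, and practical distributed and federated optimization. arXiv:2608.06563, 2026.
\bibitem{mcmahan} B. McMahan, E. Moore, D. Ramage, S. Hampson and B. Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. \emph{AISTATS}, 2017.
\bibitem{proxskip} K. Mishchenko, G. Malinovsky, S. Stich and P. Richt\'arik. ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! \emph{ICML}, 2022.
\bibitem{njls} A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro. Robust stochastic approximation approach to stochastic programming. \emph{SIAM J. Optim.}, 2009.
\bibitem{nemyud} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{nesterov} Y. Nesterov. Universal gradient methods for convex optimization problems. \emph{Math. Program.}, 2015.
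\bibitem{patel} K. K. Patel, R. Islamov, S. U. Stich, A. Lucchi, E. Gorbunov and L. Wang. What's in a smoothness constant? Tighter rates for Local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.
\bibitem{scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massouli\'e. Optimal algorithms for non-smooth distributed optimization in networks. \emph{NeurIPS}, 2018.
\bibitem{thekumparampil} K. K. Thekumparampil, P. Jain, P. Netrapalli and S. Oh. Projection efficient subgradient method and optimal nonsmooth Frank--Wolfe method. \emph{NeurIPS}, 2020.
\bibitem{tovmasyan} Z. Tovmasyan, S. Hanzely, E. Shulgin, P. Richt\'arik and S. U. Stich. SCAFFOLD under Hessian similarity: Sharp convergence rates. arXiv:2610.35663, 2026.
\bibitem{woodworth} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.
\bibitem{zhangxiao} Y. Zhang and L. Xiao. Stochastic primal-dual coordinate method for regularized empirical risk minimization. \emph{J. Mach. Learn. Res.}, 2017.
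\end{thebibliography}

\end{document}
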